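# Packet Length and the Growth Rate of the Noise Gain in Data-Driven Control under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven controllers can stabilize a linear plant under the same denial-of-service (DoS) attacks as model-based controllers. This paper asks whether they can also attain the same noise gain. The plant is minimal and strictly proper, with order $n$, observability index $\eta$ and spectral radius $\rho>1$. Its eigenvalues are distinct, none is on the unit circle, and $r$ are unstable. Offline data determine it up to a small nonzero error. Each packet carries the last $p$ outputs, and at least one of any $T$ consecutive packets arrives.

With an exact model and $p\ge\eta$, the optimal worst-case gain is of order $\rho^T$. We prove that for $p\le n$ every data-driven controller has gain at least $\rho^{2T}$, up to a polynomial factor. For single-input single-output (SISO) plants and all $p\ge2r$, we determine the optimal exponential rate in the limit of long outages followed by vanishing model error. It equals the model-based rate exactly when $p\ge2n+r-1$. For any number of inputs and outputs, $p\ge n+2\eta-1$ suffices, and this is sharp when $\eta=1$.

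## I. Introduction

An attacker who blocks a sensor channel leaves an unstable plant in open loop, and noise is amplified until communication resumes. De Persis and Tesi [1] described such attacks by their frequency and duration. Feng and Tesi [2] showed that a predictor built from an exact model gives input-to-state stability whenever these quantities force the time between successful transmissions to be bounded. This property is called maximum resilience.

Liu, Sun, Wang, Bullo and Chen [3] replaced the model by recorded trajectories, using the fundamental lemma [4]. Their predictive controller receives packets of $\eta$ outputs and is locally input-to-state stable under the same condition on the attacks. They concluded that data-driven control is as resilient as model-based control. They also observed that longer outages force smaller noise, but did not determine this trade-off. For later work on learning under DoS, see [5], [6].

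The trade-off matters because a plant with a bounded operating range survives an outage only if the amplified noise stays in that range. The goal of this paper is to find the best trade-off over all controllers, including nonlinear controllers that keep learning online. The answer depends sharply on the packet length.

Several limits on uncertain control are known. Chen and Hazan [7] proved that learning can cost a transient exponential in the dimension. Ho [8] found the exact minimax peak for a scalar plant with unknown pole, known input gain and no losses. Our adversary follows the same two-move pattern as his: first displace the state, then exploit the remaining uncertainty. Okano and Ishii [9] bounded the data rate and loss probability needed to stabilize uncertain plants. Camlibel, van Waarde and Rapisarda [10] found the shortest noise-free experiment that identifies a plant. None of these works determines how the optimal noise gain grows with the outage length. Our controller also borrows from ensemble control, where polynomial approximation is used to steer a family of plants with one input [11], [12].

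Under Assumptions 1–3 below, the contributions are as follows.

- **c1)** For $p\le n$, which includes the packets of [3], every controller has gain at least $\rho^{2T}$ up to a polynomial factor. The rate $\rho^2$ is attainable when $p\ge2r$.
- **c2)** For SISO plants and $p\ge2r$, the optimal rate is $\max\{\rho\sqrt\sigma,\sigma^2\}$. Here $k=\max\{0,p-2n+1\}$, and $\sigma$ is the $(k+1)$-st largest unstable eigenvalue modulus, or $1$ if there is none. The critical packet length is therefore $2n+r-1$.
- **c3)** For any number of inputs and outputs, packets of length $n+2\eta-1$ restore the model-based rate $\rho$.

*Notation.* We write $\zeta_{[a,b]}$ for a stacked window of a signal. The pairing $\langle P,v\rangle=\sum_tP_tv_t$ on $\mathbb C^p$ is bilinear, and $P$ is identified with the polynomial $P(z)=\sum_{t=0}^{p-1}P_tz^t$. The *cofactor vector* of $p-1$ given vectors is the $P$ for which $\langle P,v\rangle$ is the determinant of $v$ and those vectors. The letter $K$ and the constants in $O(\cdot)$ depend only on the nominal plant and $p$.

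## II. Preliminaries and Problem Formulation

### A. Networked control system

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \zeta_t=Cx_t+d_t,\qquad x_0=0,\tag{1}$$
where $x_t\in\mathbb R^n$, $\|w_t\|\le1$, $\|d_t\|\le1$, and $\zeta_t=0$ for $t<0$. Any other known noise bound reduces to this one by scaling.

**Assumption 1 (Nominal plant).** The triple $\theta_0=(A_0,B_0,C_0)$ is controllable and observable. The eigenvalues $\lambda_j^0$ of $A_0$ are distinct, none is on the unit circle, and $r\ge1$ lie outside it.

Order their moduli as $\rho=\rho_1\ge\dots\ge\rho_n$. Let $\eta\le n$ be the least integer for which the stack of $C_0,\dots,C_0A_0^{\eta-1}$ has rank $n$.

**Assumption 2 (Data accuracy).** The controller knows $\theta_0$ and $\varepsilon>0$, and knows that $\|(A,B,C)-\theta_0\|\le\varepsilon$.

If $\theta_0$ explains a finite offline record with noise strictly inside its bound, then so does every plant in some ball around $\theta_0$. Our lower bounds therefore apply to every controller that is built from such a record and must work for all plants consistent with it.

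### B. Denial-of-service attack

If transmission succeeds at time $t$, the controller receives $\zeta_{[t-p,t-1]}$ before choosing $u_t$. Otherwise it receives nothing. The input channel is ideal. This is the architecture of [3], where $p=\eta$.

**Assumption 3 (Outage length).** Any $T$ consecutive instants contain a successful transmission. The controller knows $T$.

*Remark 1 (Relation to frequency and duration).* The analysis in [3] uses the frequency and duration constraints through such a bound $T$. Conversely, Assumption 3 is the duration constraint of [3] with $\kappa_d=1/\nu_d=1-1/T$, so letting $T\to\infty$ approaches the boundary of maximum resilience. Our lower bounds use two successive outages of length $T-1$. They do not apply to an attacker who can afford only one.

### C. Noise gain and the model-based benchmark

A controller is any causal deterministic map from received packets to inputs. Define
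$$\Gamma_p(T,\varepsilon)=\inf_{\text{controllers}}\ \sup_{\text{plants, noises, attacks}}\ \sup_t\big(\|x_t\|+\|u_t\|\big).$$
This quantity is nonincreasing in $p$ and nondecreasing in $\varepsilon$.

**Definition 1 (Rate).** The rate is *at least* $\gamma$ if, for some $K,T_0,\varepsilon_0>0$,
$$\Gamma_p(T,\varepsilon)\ge(\varepsilon/T)^K\gamma^T\qquad(T\ge T_0,\ \varepsilon\le\varepsilon_0).$$
It is *at most* $\gamma$ if, for every $\gamma'>\gamma$, there are $T_0,\varepsilon_0>0$ with $\Gamma_p(T,\varepsilon)\le(\gamma')^T$ for $T\ge T_0$ and $\varepsilon\le\varepsilon_0$. It *equals* $\gamma$ if both hold.

The rate is always at least $\rho$. Indeed, two opposite values of $w_0$ that excite a dominant mode can be hidden until time $T$. If the model is known and $p\ge\eta$, each packet determines the state up to $O(1)$. A deadbeat input followed by zero input then gives gain $O(\rho^T)$. Thus $\rho$ is the model-based rate.

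### D. Modal responses

Let $e(z)=(1,z,\dots,z^{p-1})^\top$. For scalar inputs $u_0,\dots,u_{p-1}$, a *response* is a vector function satisfying $v_{t+1}(z)=zv_t(z)+u_t$. It has the form
$$v(z)=f(z)e(z)+U(z),\qquad U_t(z)=\sum_{s<t}z^{t-1-s}u_s.$$
We call $f$ its *initial function*. Write $e_j=e(\lambda_j)$ and $e_j'=e'(\lambda_j)$. Part (a) below is a Bezoutian identity.

**Lemma 1.**

(a) For $P\in\mathbb C^p$, the vector
$$E_P(z)=P(z)v(z)-\langle P,v(z)\rangle e(z)$$
does not depend on $f$ and is a polynomial of degree at most $p-2$.

(b) Let $\lambda_1,\dots,\lambda_n$ be distinct, $\mathcal S\subset\{1,\dots,n\}$, and $p=2n-1+|\mathcal S|$. If the input is a unit impulse at time $2n-2$, then for every $i$,
$$\det\big[e_j\ (\text{all }j),\ e_j'\ (j\ne i),\ U(\lambda_j)\ (j\in\mathcal S)\big]\ne0.$$

*Proof.* Entry $t$ of $E_P$ is $\sum_sP_s(z^sv_t-z^tv_s)$. The bracket is antisymmetric in $s,t$. For $s<t$ it equals $\sum_{l=s}^{t-1}z^{s+t-1-l}u_l$. This proves (a).

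In (b), the first $2n-1$ entries of $U(\lambda_j)$ vanish, and the rest are $1,\lambda_j,\lambda_j^2,\dots$. The matrix is block triangular, with a confluent Vandermonde block and a Vandermonde block. ∎

We also use the local stability of Prony's problem. If $2|\mathcal S|\le p$ and $\lambda_j,\lambda_j^*$ are close to $\lambda_j^0$, then for all amplitudes $a_j,a_j^*$,
$$\sum_{j\in\mathcal S}\big(|a_j-a_j^*|+|a_j^*||\lambda_j-\lambda_j^*|\big)\le K\Big\|\sum_{j\in\mathcal S}\big(a_je(\lambda_j)-a_j^*e(\lambda_j^*)\big)\Big\|.\tag{2}$$
To see this, write each summand on the right as $(a_j-a_j^*)e(\lambda_j)$ plus $a_j^*(\lambda_j-\lambda_j^*)$ times a divided difference of $e$. The vectors involved are close to the independent vectors $e(\lambda_j^0),e'(\lambda_j^0)$.

## III. Data-Driven Resilient Control

In this section we choose $\delta>0$ small, then $\varepsilon$ small, then $T$ large. Put $h=e^{\delta T}$, and write $a\preceq b$ if $a\le h^Kb$. Since $K$ does not depend on $\delta$, a bound $\preceq\gamma^T$ on all signals shows that the rate is at most $\gamma$.

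Because the eigenvalues are distinct, one fixed input direction controls the nominal plant. We use only that direction, so $u_t$ is scalar. In uniformly well-conditioned modal coordinates,
$$\xi_{j,t+1}=\lambda_j\xi_{j,t}+u_t+O(1),\qquad\zeta_t=\sum_jc_j\xi_{j,t}+O(1),$$
where $\lambda_j=\lambda_j^0+O(\varepsilon)$, $c_j=c_j^0+O(\varepsilon)$ and $c_j^0\ne0$.

### A. Steering and probing

Let $\mathbb D_j$ be the closed disc of radius $\delta$ about $\lambda_j^0$. An *estimate* at time $t$ is a function $\hat\xi$, known to the controller and holomorphic on these discs, with $\hat\xi(\bar z)=\overline{\hat\xi(z)}$. Its errors are
$$\Delta_j=|\xi_{j,t}-\hat\xi(\lambda_j)|.$$
The symmetry can always be enforced by averaging $\hat\xi(z)$ with $\overline{\hat\xi(\bar z)}$. This preserves any error bound common to a conjugate pair.

The next lemma shows that the controller only needs to know each mode *as a function of its own unknown eigenvalue*.

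**Lemma 2 (Open-loop steering).** Let $\hat\xi$ be an estimate at time $t$, and let $f$ be holomorphic on the discs with the same symmetry. Suppose both are bounded by $Z\le\rho^{3T}$. There are $N=n\lceil\delta^2T\rceil$ real inputs, computed from $\hat\xi$ and $f$, such that
$$\xi_{j,t+N}-f(\lambda_j)=\lambda_j^N\big(\xi_{j,t}-\hat\xi(\lambda_j)\big)+O(1+|\lambda_j|^N).$$
During these steps all signals are $\preceq1+Z+\max_j\Delta_j$.

*Proof.* Let $s=N/n$, $\chi(z)=\prod_j(z-\lambda_j^0)^s$ and $f_1=f-z^N\hat\xi$. Integrating over the boundaries of the discs, form the Hermite interpolant [13]
$$Q(z)=\frac1{2\pi\mathrm i}\oint\frac{\chi(z')-\chi(z)}{z'-z}\,\frac{f_1(z')}{\chi(z')}\,dz'.$$
It is a real polynomial of degree less than $N$. Its coefficients are at most $(K/\delta)^sZ\le hZ$. By Cauchy's formula,
$$|f_1(\lambda_j)-Q(\lambda_j)|=\left|\frac1{2\pi}\oint\frac{\chi(\lambda_j)f_1(z')}{\chi(z')(z'-\lambda_j)}\,dz'\right|\le(K\varepsilon/\delta)^sZ\le1$$
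for small $\varepsilon$. Apply the coefficients of $Q$ as inputs, highest degree first. The bound on intermediate signals follows from $K^N\le h$. ∎

We next describe probes that are informative whenever the attacker lets a packet through. Fix $\mu\ge1$ and a real *pattern* with $\bar u_{\tau+N_0}=-\bar u_\tau$. Choose $N_0\ge p+2n$ so that $\mu^{N_0}+(\lambda_j^0)^{N_0}\ne0$ for all $j$. This excludes at most $n$ powers of two. The functions
$$g_\tau(z)=\frac{\sum_{l=1}^{N_0}\bar u_{\tau-l}\,\mu^{N_0-l}z^{l-1}}{\mu^{N_0}+z^{N_0}}$$
satisfy $\mu g_{\tau+1}=zg_\tau+\bar u_\tau$.

A *stage* with level $L$ and growth $\mu$ first steers to $Lg_0$ by Lemma 2. It then applies $L\mu^\tau\bar u_\tau$ for $\tau=0,1,\dots$. It ends at the first packet whose samples all belong to this probing period. The index of the first sample is the *waiting time*, which is less than $T$. If the stage starts with errors $\Delta_j$, then mode $j$ deviates from its planned value $L\mu^\tau g_\tau(\lambda_j)$ by
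$$\preceq(1+\Delta_j)\max\{1,\rho_j\}^\tau.\tag{3}$$

After division by $L\mu^\tau$, the planned window is one of only $2N_0$ responses,
$$v(z)=(\mu^tg_{\tau+t}(z))_{t<p}.$$
For a fixed phase $\tau$, a complex pattern can prescribe the window inputs and all values $g_\tau(\lambda_j^0),g_\tau'(\lambda_j^0)$ independently. The latter are set through $\bar u_{\tau-1},\dots,\bar u_{\tau-2n}$ by Hermite interpolation. Hence:

> **(G)** A nonzero polynomial in these quantities, for one or several stages, is nonzero at all phases for almost every choice of real patterns.

We impose finitely many such conditions and fix the patterns independently of $\delta,\varepsilon,T$.

The algorithm covers two cases.

- **Case I:** any number of inputs and outputs, $p=n+2\eta-1$, and $\sigma=1$.
- **Case II:** a SISO plant and $p=2n-1+k$ with $k\ge1$. Here $\sigma=\rho_{k+1}$ if $k<r$, and $\sigma=1$ otherwise.

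In both cases $p\ge n+\eta$. Put
$$\mu=\sqrt\sigma,\quad M=\max\{\rho\mu,\sigma^2\}^T,\quad\mathcal J=\{j:\rho_j>\sigma\},\quad\mathcal H=\{j:\mu<\rho_j\le\sigma\}.$$
The constants $K_1<K_2<K_3$ are chosen successively, each large enough.

**Algorithm 1 (Resilient probing control).**

1. Starting from $\hat\xi=0$, run a stage with level $L=h^{K_1}(\rho/\mu)^T$ and growth $\mu$. On the discs with $j\in\mathcal H$, raise the steering target by $hL$, which adds $hLz^\tau$ to the planned trajectory. From now on let $\tau$ be the waiting time of this stage, and put $L_1=L\mu^\tau$. Compute the estimate of Lemma 3.
2. Run a stage with level $L_2=h^{K_2}M\mu^{\tau-T}$ and growth $1$. Fit a model to the packets of Steps 1 and 2, and estimate the state.
3. Run a stage with level $L_3=h^{K_3}M$ and growth $1$. Fit a model to the packets of Steps 2 and 3, and estimate the state.
4. Apply the $n$-step deadbeat input of the last model. Then apply zero input until a packet lying wholly in this zero-input period arrives. Estimate the state from it and repeat Step 4.

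### B. Performance analysis

Let $S$ be a left inverse of the nominal $\eta$-step observability matrix. Indexing time from the start of a packet, define
$$\bar x_t=S\zeta_{[t,t+\eta-1]}=\Omega x_t+\sum_{l=0}^{\eta-2}\mathcal T_lu_{t+l}+O(1).\tag{4}$$
Here $\Omega=I+O(\varepsilon)$, and the unknown vectors $\mathcal T_l$ are bounded.

**Lemma 3 (Estimate from one packet).** At the end of Step 1 the controller has an estimate of size $\preceq M$, with errors $\preceq\mu^\tau$ for $j\in\mathcal J$ and $\preceq\sigma^\tau$ for $j\notin\mathcal J$.

*Proof.* It suffices to estimate the modes at the first sample and propagate the estimate through the $p$ known inputs. For $j\notin\mathcal J$, use the planned trajectory and (3). Its size on the discs is $\preceq L\sigma^T\preceq M$.

All deviations in Step 1 are $\preceq\rho^\tau\le h^{-K_1}L_1$. They are therefore at most $L_1/h$ if $K_1$ is large. Fix $i\in\mathcal J$.

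*Case I.* Put $\psi_t=(\bar x_t,u_{[t,t+\eta-2]})$, and form the square matrices
$$\Psi_-=[\psi_0,\dots,\psi_{n+\eta-2}],\qquad\Psi_+=[\psi_1,\dots,\psi_{n+\eta-1}].$$
By (4), $\xi_{i,t}=\ell_i\psi_t+O(1)$ for a bounded row vector $\ell_i$. Thus
$$\ell_i(\Psi_+-\lambda_i\Psi_-)=u_{[0,n+\eta-2]}^\top+O(1).\tag{5}$$

Consider the nominal noise-free window. The rows of $\Psi_+-\lambda_i^0\Psi_-$ span the same space as the modal responses for $j\ne i$ and the shifted inputs $(u_{t+l})_t$ for $l<\eta$. These rows are independent for $f=1$ and an impulse at time $n+\eta-2$, since their matrix is then block triangular with a Vandermonde block and a permutation block.

By (G), the actual matrix therefore satisfies $\|(\Psi_+-z\Psi_-)^{-1}\|=O(1/L)$ on $\mathbb D_i$. The function
$$\hat\xi(z)=u_{[0,n+\eta-2]}^\top(\Psi_+-z\Psi_-)^{-1}\psi_0$$
is holomorphic and $O(L)$ there. By (5), its error is $O(1)$.

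*Case II.* Keep the first $2n-1+|\mathcal J|$ samples, which is possible because $|\mathcal J|\le k$. Let $L_1W_j$ be the deviation of mode $j$ at the first sample, and let $\varphi(z)=h(z/\mu)^\tau$. By (3),
$$|W_j|\preceq|\varphi(\lambda_j)|/L\quad(j\in\mathcal H),\qquad|W_j|\preceq1/L\quad(j\notin\mathcal H\cup\mathcal J).$$
Also $|\varphi(\lambda_j)|\ge h$ for $j\in\mathcal H$. For these $j$, absorb the deviation by replacing $c_j$ with $c_j(1+W_j/\varphi(\lambda_j))$. The packet divided by $L_1$ then differs by $\preceq1/L$ from
$$\Phi=\sum_jc_jv(\lambda_j)+\sum_{j\in\mathcal J}c_jW_je_j+\sum_{j\in\mathcal H}c_j\varphi(\lambda_j)e_j.$$
Since $L\ge\rho^{T/2}$, any quantity $\preceq1/L$ is at most $1/h$ for small $\delta$.

The controller minimizes this discrepancy over complex parameters satisfying the known bounds $c_j-c_j^0=O(\varepsilon+1/h)$, $\lambda_j-\lambda_j^0=O(\varepsilon)$ and $|W_j|\le1/h$. Mark a minimizer by a star. At the true parameters, modified as above,
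$$\|\Phi-\Phi^*\|\preceq1/L.\tag{6}$$

For $j\in\mathcal H$, put $a_j=c_j\varphi(\lambda_j)$ and replace $(c_j,\lambda_j)$ by the coordinates
$$\alpha_j=a_j-a_j^*,\qquad\beta_j=a_j^*(\lambda_j-\lambda_j^*).$$
The first two sums in $\Phi$ differ from their starred values by $O(\varepsilon+1/h)$. Hence (2) and (6) show that the true $\alpha_j,\beta_j$ are $O(\varepsilon+1/h)$.

Since $|a_j^*|\ge h/K$, bounded values of $\alpha_j,\beta_j$ give $\lambda_j=\lambda_j^*+O(1/h)$ and $c_j=c_j^*+O(T/h)$. So, on a fixed complex polydisc about the nominal point with $W=\alpha=\beta=0$,
$$\Phi=\text{const}+\sum_{j\notin\mathcal H}c_jv(\lambda_j)+\sum_{j\in\mathcal J}c_jW_je_j+\sum_{j\in\mathcal H}\big(\alpha_je(\lambda_j^0)+\beta_je'(\lambda_j^0)\big)+O(\varepsilon+T/h).$$

At the nominal point, differentiate the main term in all variables except $\lambda_i$. Up to nonzero factors, the columns are
$$v(\lambda_j)\ (j\notin\mathcal H),\quad v'(\lambda_j)\ (j\notin\mathcal H,\ j\ne i),\quad e_j\ (j\in\mathcal J\cup\mathcal H),\quad e_j'\ (j\in\mathcal H).$$
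They form a square matrix. For a constant initial function $f$, the leading coefficient in $f$ of its determinant is, up to sign, the determinant of Lemma 1(b) with $\mathcal S=\mathcal J$. By (G), the matrix is invertible at every phase.

Cauchy's estimates make the derivatives of the remainder small. By the inverse function theorem, the map from the parameters to $(\Phi,\lambda_i)$ is biholomorphic and bi-Lipschitz on a fixed neighbourhood of the nominal point, with uniform constants. This neighbourhood contains the true and the starred parameters. For small $\delta$, its image contains $(\Phi^*,z)$ for every $z\in\mathbb D_i$.

Let $\hat W_i(z)$ be the $W_i$-component of the inverse at $(\Phi^*,z)$. It is holomorphic and bounded, and (6) gives $|\hat W_i(\lambda_i)-W_i|\preceq1/L$. The estimate $L_1(g_\tau+\hat W_i)$ has error $\preceq L_1/L=\mu^\tau$. ∎

**Lemma 4 (Model from two packets).** Let $l\in\{1,2\}$. Suppose the deviations in the packets of Steps $l$ and $l+1$ are $O(L_l/h)$ and $O(L_{l+1}/h)$, respectively. Then these packets determine $\Omega A\Omega^{-1}$, $\Omega B$ and the vectors $\mathcal T_0,\dots,\mathcal T_{\eta-2}$ with error $O(1/L_l)$.

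*Proof.* By (4),
$$\bar x_{t+1}=\bar A\bar x_t+\sum_{s<\eta}G_su_{t+s}+O(1),$$
where $\bar A=\Omega A\Omega^{-1}$ and the generating polynomials satisfy $G(z)=(zI-\bar A)\mathcal T(z)+\Omega B$. Polynomial division recovers $\mathcal T$ and $\Omega B$ from $(\bar A,G)$.

Each packet supplies $p-\eta\ge n$ such equations. Divide them by $L_l$ or $L_{l+1}$, respectively. Since $L_l\le L_{l+1}$, least squares has error $O(1/L_l)$ provided the smallest singular value of the joint regressor matrix is bounded below. By (4), it suffices to check this for the regressors $(\xi_t,u_{[t,t+\eta-1]})$.

If $l=1$, divide each row $j\in\mathcal H$ by $\varphi(\lambda_j)$. This cannot increase the smallest singular value. Up to $O(\varepsilon+1/h)$, that row becomes $((\lambda_j^0)^t)_t$ on the first packet and zero on the second. All other rows are equally close to their nominal planned values.

By (G), it remains to exhibit one choice with full row rank. On the first packet take zero input and $f=1$. The modal rows then have rank $n$ and the input rows vanish. On the second packet take an impulse at time $\eta-1$, so that the input rows have rank $\eta$. ∎

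**Proposition 1.** In Cases I and II, the rate is at most $\max\{\rho\sqrt\sigma,\sigma^2\}$.

*Proof.* The signals in Step 1 are $\preceq M$. By Lemma 3 and (3), the deviations in Step 2 are
$$\preceq\rho^T\mu^\tau+\sigma^{T+\tau}\le2M\mu^{\tau-T}.$$
They are at most $L_2/h$ for large $K_2$, so Lemma 4 applies with $l=1$.

The eigenvalues are simple, so the normalized modal coordinates depend smoothly on the model. Thus (4) gives estimates, constant on each disc, with errors
$$O(1+L_2/L_1)\preceq M/\rho^T.$$
The deviations in Step 3 are then $\preceq M$, and at most $L_3/h$ for large $K_3$. Lemma 4 now gives model error $O(1/L_2)$, where $L_2\ge h^{K_2}\rho^T$.

In Step 4, suppose the signals in the last packet have size $Z$. The deadbeat input leaves a state of size $O(1+Z/L_2)$. From then until the next accepted packet, the state is at most
$$Kh\rho^T(1+Z/L_2)\le Kh\rho^T+Z/2.$$
Initially $Z\preceq M$, so all signals remain $\preceq M$. ∎

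For shorter packets we use a simpler scheme.

**Proposition 2.** If $p\ge2r$, the rate is at most $\rho^2$.

*Proof.* Use one output combination for which $c_j^0\ne0$ for all $j\le r$. Let $L=h^{K_1}\rho^T$. Apply zero input between steering periods, and accept only packets lying wholly in a zero-input period. On the stable discs, take all estimates and targets to be zero. By Lemma 2, the stable modes are $O(1)$ in every accepted packet.

First steer the unstable modes to $L$. The next packet, with waiting time $\tau$, is $\sum_{j\le r}a_je_j+O(1)$, where
$$a_j=c_j\lambda_j^\tau(L+W_j),\qquad|W_j|\preceq1.$$
Then steer to zero, using the planned trajectory $Lz^{\tau+p}$ as the estimate. The next packet starts $\tau'\le T+N+p$ steps after the first. Its amplitudes are $a_j'=c_j\lambda_j^{\tau'}(\lambda_j^\tau W_j+O(1))$. Therefore
$$a_j-\lambda_j^{-\tau'}a_j'=c_j\lambda_j^\tau L+O(1).\tag{7}$$

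By (2), fitting the first packet gives $a_j$ up to $O(1)$ and $\lambda_j$ up to $O(1/(L|\lambda_j|^\tau))$. For large $K_1$ we have $|a_j'|\le L|\lambda_j|^\tau$. Fitting the second packet with the estimated eigenvalues thus gives $a_j'$ up to $O(1)$. Now (7) gives $c_j$ up to $O(T/L)$.

From this point on, a packet of size $Z$ determines the unstable modes up to $O(1+TZ/L)$. Steer to zero with these constant estimates, and repeat. The next packet has size at most $h^K\rho^T(1+Z/L)$, with $K$ independent of $K_1$. For large $K_1$ this is at most $h^K\rho^T+Z/2$. All signals are therefore $\preceq L\rho^T\preceq\rho^{2T}$. ∎

## IV. Limits for All Controllers

The controller chooses its probes with knowledge of $T$, and they may contain many exponentially different scales. The lower bounds must hold uniformly over these choices. We use the fact that all signals are polynomials of degree $O(T)$ in the unknowns.

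### A. Reduction to a tangent vector

**Lemma 5 (A regular point).** Fix $N$ and $K_0$. Let $Y$ be a real polynomial map on $\mathbb R^N$ whose Jacobian has full row rank somewhere. Let $f_1,\dots,f_{K_0}$ be complex polynomials. Suppose all degrees are at most $K_0T$, with $T\ge2$. There are $K=K(N,K_0)$ and $\omega^*\in[-\frac12,\frac12]^N$ with the following properties.

(a) For every multi-index $\alpha$ and every $l$,
$$|\partial^\alpha f_l(\omega^*)|\le T^{K|\alpha|}|f_l(\omega^*)|.$$
In particular, $f_l(\omega^*)\ne0$ unless $f_l\equiv0$.

(b) Suppose a polynomial $F$ is bounded by $Z$ on $\{\omega\in[-1,1]^N:Y(\omega)=Y(\omega^*)\}$, and by $K_0^TZ$ on the complex unit polydisc. Then
$$|dF(\omega^*)X|\le T^KZ\|X\|\qquad\text{for all complex }X\in\ker dY(\omega^*).$$

*Proof.* Consider the $f_l$, the maximal minors of $dY$, and all their partial derivatives. This family has polynomially many members in $T$.

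A nonzero univariate polynomial of degree $d$ with roots $z_l$ satisfies $|f'(x)/f(x)|\le\sum_l|x-z_l|^{-1}$. Hence $|f'|>\Lambda|f|$ only on a real set of measure at most $2d^2/\Lambda$. Take $\Lambda$ to be a large power of $T$. Fubini's theorem and a union bound give a point $\omega^*$ at which $|\partial_af|\le\Lambda|f|$ for every member $f$ and every coordinate $a$. Iterating proves (a), for the minors as well.

By Taylor's formula, on the complex ball of radius $1/(3N\Lambda)$ about $\omega^*$, each maximal minor changes by at most half its modulus at $\omega^*$. Choose the largest minor at $\omega^*$, which is nonzero.

Let $X$ be a real unit vector in the kernel. Keep its coordinates outside this minor fixed, and solve for the others by Cramer's rule. This extends $X$ to a bounded holomorphic vector field in $\ker dY$ on the ball, real at real points. Its integral curve $\omega(s)$ through $\omega^*$ is holomorphic for $|s|\le2s_0$, with $s_0$ of order $1/\Lambda$. The curve is real for real $s$, and $Y$ is constant along it.

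Thus $g(s)=F(\omega(s))$ is bounded by $K_0^TZ$ on this disc and by $Z$ on its real diameter. A Taylor polynomial of degree $d=O(T)$ approximates $g$ within $Z$ on $[-s_0,s_0]$. Bernstein's inequality states that a polynomial $Q$ of degree $d$ satisfies $|Q'(0)|\le(d/s_0)\max_{[-s_0,s_0]}|Q|$. It gives $|g'(0)|\le2Zd/s_0$. For complex $X$, treat the real and imaginary parts separately. ∎

From now on, $a\lesssim b$ means $a\le(T/\varepsilon)^Kb$. Fix a controller with finite worst-case peak $\Gamma$, and note that $\Gamma\ge1$. Let transmissions succeed at times $0$ and $T$, and from $2T$ on. The inputs $u_0,\dots,u_{T-1}$ are then fixed numbers.

Write $A=V\operatorname{diag}(\lambda_j)V^{-1}$. Let $b_j$ be the rows of $V^{-1}B$ and $c_j$ the columns of $CV$. The only process noise is
$$w_0=V\big(W_j\lambda_j^{1+p-T}\big)_{j\le r},$$
padded with zeros in the stable modes, for which we put $W_j=0$.

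For a small constant $\kappa$, let each varied plant parameter range over a box of half-width $\kappa\varepsilon/T$ about its nominal value. For $j\le r$, let $W_j$ range over a box of half-width $R_j=\kappa\rho_j^T$. Conjugate symmetry is imposed throughout. All these plants and noises are admissible, and $|\lambda_j|^T$ is comparable to $\rho_j^T$ for $j\le r$.

Rescale the independent real and imaginary parts to a vector $\omega\in[-1,1]^N$. For differentiation, the parameters of conjugate modes are independent complex coordinates.

On the window $[T-p,T-1]$, mode $j$ equals $q_j=q_j(\lambda_j)$, where
$$q_j(z)=\sum_lb_{jl}v^l(z)+W_je(z).$$
Here $v^l$ is the response to the $l$-th input component, started from rest at time $0$. Write $q_j'=q_j'(\lambda_j)$.

We will need finitely many determinants to be nonzero polynomials in $\omega$. It suffices that each is nonzero for *some* input sequence. Indeed, all are then nonzero for some sequence arbitrarily close to the actual one. The adversary can use the measurement noise to deliver the packet that this nearby sequence would produce. We let $q_j$ refer to the nearby sequence, and note that $\|q_j\|=O(\Gamma)$.

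Let $Y(\omega)$ be a polynomial map that determines this packet. On a level set of $Y$, the inputs $u_T,\dots,u_{2T-1}$ are fixed. Mode $i$ at time $2T$ is
$$F=b_i\sum_{s<2T}\lambda_i^{2T-1-s}u_s+W_i\lambda_i^{T+p}.$$
It is $O(\Gamma)$ on the level set and at most $K^T\Gamma$ on the unit polydisc. For $i\le r$, Lemma 5(b) therefore gives
$$\Gamma\gtrsim\rho_i^T\,\frac{|\dot W_i|}{\|X\|}\tag{8}$$
for every nonzero $X\in\ker dY(\omega^*)$ with $\dot\lambda_i=0$ and $\dot b_i=0$. A dot denotes the derivative along $X$, and $\|X\|$ is measured in the coordinates $\omega$.

### B. Short packets

**Proposition 3.** If $p\le n$, the rate is at least $\rho^2$. This holds even if $C$ is known exactly.

*Proof.* Take $p=n$, keep $C=C_0$, and vary $V,\lambda,b,W$. Let $Y=\sum_jV_jq_j^\top$ be the whole state window, where $V_j$ is column $j$ of $V$. Put $D_0=\det[q_1,\dots,q_n]$, and let $D_j$ be this determinant with $q_j$ replaced by $e_1$. By Cramer's rule,
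$$D_0e_1=\sum_jD_jq_j.\tag{9}$$
For $j\ne1$ and each input component $l$, let $Q^{jl}$ be the cofactor vector of the derivatives of $v^l$ at $\lambda_j$ of orders $0,\dots,n-2$.

The polynomials $D_0$ and $Q^{jl}(\lambda_1)$ are nonzero for zero window inputs and a nonzero constant initial function. Also, $dY$ has full rank wherever $D_0\ne0$. Apply Lemma 5 to these polynomials and $D_1$, and evaluate everything at $\omega^*$.

Since $D_1=\partial D_0/\partial W_1$, we have $R_1|D_1|\lesssim|D_0|$. We claim that $|D_j|\lesssim|D_1|$ for every $j\ne1$.

Let $P$ be the cofactor vector of $e_1$ and the $q_s$ with $s\ne1,j$. Then
$$P(\lambda_1)=0,\qquad\langle P,q_1\rangle=\pm D_j,\qquad\langle P,q_j\rangle=\pm D_1.$$
The vector $P$ does not depend on $\lambda_j$ or $b_j$. Differentiating $D_1$ in $b_{jl}$ and $\lambda_j$ shows that the derivatives of $\langle P,v^l(z)\rangle$ at $\lambda_j$, of orders $0,\dots,n-2$, are $\lesssim|D_1|$.

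Put $Q=Q^{jl}$. By Lemma 1(a),
$$Q(z)\langle P,v^l(z)\rangle-\langle Q,v^l(z)\rangle P(z)$$
has degree at most $n-2$. Its second term vanishes to order $n-1$ at $\lambda_j$. All its Taylor coefficients at $\lambda_j$ are therefore $\lesssim\|Q\||D_1|$. Evaluating at $\lambda_1$ gives
$$|Q(\lambda_1)|\,|\langle P,v^l(\lambda_1)\rangle|\lesssim\|Q\||D_1|.$$
Since $Q$ does not depend on $\lambda_1$, Lemma 5(a) gives $\|Q\|\lesssim|Q(\lambda_1)|$. Hence $|\langle P,v^l(\lambda_1)\rangle|\lesssim|D_1|$. Multiplying by $b_{1l}$ and summing over $l$ proves the claim.

Now define $X$ by $\dot W_1=R_1$ and $\dot V_j=-R_1(D_j/D_0)V_1$ for all $j$, with all other components zero. By (9), $X\in\ker dY$. The bounds above give $\|X\|\lesssim1$. Thus (8) yields $\Gamma\gtrsim\rho^TR_1\gtrsim\rho^{2T}$. ∎

### C. SISO plants

**Proposition 4.** Let the plant be SISO, $0\le k<r$, $p=2n-1+k$ and $\sigma=\rho_{k+1}$. Then the rate is at least $\max\{\rho\sqrt\sigma,\sigma^2\}$.

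*Proof.* Fix $V$ so that all $b_j=1$, and vary $c,\lambda,W$. The packet is $Y=\sum_jc_jq_j$. Let $\mathcal I=\{1,\dots,k+1\}$. For $i\in\mathcal I$, let $P_i$ be the cofactor vector of the $p-1$ vectors
$$q_j,\ q_j'\quad(j\ne i),\qquad e_j\quad(j\in\mathcal I\setminus\{i\}).$$
It does not depend on $\lambda_i$ or $W_i$.

For a constant initial function $f$, the leading coefficient of $\langle P_i,q_i\rangle$ in $f$ is, up to sign, the determinant of Lemma 1(b) with $\mathcal S=\mathcal I\setminus\{i\}$. So we may assume $\langle P_i,q_i\rangle\not\equiv0$, and then $dY$ has full rank somewhere. Apply Lemma 5 to all $\langle P_i,q_i\rangle$ and $P_i(\lambda_i)$. At $\omega^*$, differentiation in $\lambda_i$ and $W_i$ gives
$$\|P_i\|\lesssim|P_i(\lambda_i)|,\quad R_i|P_i(\lambda_i)|\lesssim|\langle P_i,q_i\rangle|,\quad|\langle P_i,q_i'\rangle|\lesssim|\langle P_i,q_i\rangle|.\tag{10}$$
Now normalize $\|P_i\|=1$, and put $\phi_i=|\langle P_i,q_i\rangle|$. Then
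$$R_i\lesssim\phi_i\lesssim\Gamma.\tag{11}$$

*Step 1: an explicit kernel vector.* Fix $i\in\mathcal I$ and let
$$\Pi(z)=(z-\lambda_i)\prod_{j\in\mathcal I\setminus\{i\}}(z-\lambda_j)^3\prod_{j\notin\mathcal I}(z-\lambda_j)^2.$$
This polynomial has degree $p$. By Lemma 1(a), $E_{P_i}/\Pi=O(z^{-2})$ at infinity, so its residues sum to zero. Since $E_{P_i}$ does not depend on the initial function, near $\lambda_j$ we may write
$$\frac{E_{P_i}(z)}{\Pi(z)}=\frac{P_i(z)}{\Pi(z)}\,q_j(z)-\frac{\langle P_i,q_j(z)\rangle}{\Pi(z)}\,e(z).$$

For $j\ne i$, the function $\langle P_i,q_j(z)\rangle$ has a double zero at $\lambda_j$. If also $j\in\mathcal I$, then $P_i(\lambda_j)=0$. So the first quotient has a pole of order at most two, and of order at most one at $\lambda_i$. The second quotient has at most a simple pole, and none if $j\notin\mathcal I$. Summing the residues gives
$$\sum_j(\alpha_jq_j+\beta_jq_j')+\sum_{j\in\mathcal I}\vartheta_je_j=0,\tag{12}$$
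with $\alpha_j,\beta_j=O(1)$, $\beta_i=0$ and $|\vartheta_i|=\phi_i/|\Pi'(\lambda_i)|$.

*Step 2: its size.* Pair (12) with $P_j$ for $j\in\mathcal I$. Only the terms of mode $j$ survive:
$$\alpha_j\langle P_j,q_j\rangle+\beta_j\langle P_j,q_j'\rangle+\vartheta_jP_j(\lambda_j)=0.$$
By (10), $|\vartheta_j|\lesssim\phi_j$.

Define $X$ by $\dot c_j=\alpha_j$, $\dot\lambda_j=\beta_j/c_j$ and $\dot W_j=\vartheta_j/c_j$, with $\vartheta_j=0$ outside $\mathcal I$. The $c_j$ are bounded away from zero by minimality. By (12), $X\in\ker dY$, and $\dot\lambda_i=0$. By (11), $\|X\|\lesssim\max_{j\in\mathcal I}\phi_j/R_j$. Hence (8) gives
$$\Gamma\gtrsim\rho_i^T\phi_i\min_{j\in\mathcal I}\frac{R_j}{\phi_j}\qquad\text{for every }i\in\mathcal I.\tag{13}$$

*Step 3: two choices of $i$.* If $i$ attains the minimum in (13), then $\Gamma\gtrsim\rho_i^TR_i\gtrsim\sigma^{2T}$. If $i=1$, then (11) and (13) give $\Gamma\gtrsim\rho^{2T}\sigma^T/\Gamma$. This is $\Gamma\gtrsim(\rho\sqrt\sigma)^T$. ∎

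### D. The optimal rate

**Theorem 1 (Any number of inputs and outputs).** Let Assumptions 1–3 hold.

1. If $p\le n$, the rate is at least $\rho^2$. If $2r\le p\le n$, it equals $\rho^2$.
2. If $p\ge n+2\eta-1$, the rate equals $\rho$.

In particular, if $\eta=1$, the model-based rate is attainable exactly when $p\ge n+1$.

*Proof.* Part 1 combines Propositions 2 and 3. Part 2 follows from Case I of Proposition 1, monotonicity in $p$, and the benchmark of Section II-C. ∎

**Theorem 2 (SISO plants).** Let Assumptions 1–3 hold for a SISO plant. Put $k=\max\{0,p-2n+1\}$. For every $p\ge2r$, the rate equals
$$\begin{cases}\max\{\rho_1\sqrt{\rho_{k+1}},\ \rho_{k+1}^2\},&k<r,\\[2pt]\rho_1,&k\ge r.\end{cases}$$
Among all $p\ge1$, the model-based rate is attainable exactly when $p\ge2n+r-1$.

*Proof.* For $k<r$, the lower bound is Proposition 4, extended to $p<2n-1$ by monotonicity. It holds without the restriction $p\ge2r$, and it exceeds $\rho$. For $k\ge r$, the lower bound is the benchmark. The upper bound is Proposition 2 if $k=0$, and Case II of Proposition 1 if $k\ge1$. ∎

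*Remark 2 (Trade-off between noise and DoS).* Suppose the noise bound is $\bar v$ and all signals must stay below $1$. By scaling, this requires $\bar v\,\Gamma_p\le1$. As $\bar v\to0$, a model-based controller tolerates $T\sim\log(1/\bar v)/\log\rho$. With fixed $\varepsilon>0$ and the packets of [3], any data-driven controller tolerates asymptotically at most half of this. This is compatible with the stability theorem of [3], which does not compare the gains.

*Remark 3 (Better offline data).* The lower bounds depend polynomially on $\varepsilon$. They keep their exponential rate even if $\varepsilon$ tends to zero subexponentially in $T$. To beat them with offline data alone, the data must be exponentially accurate in the outage length.

## V. Numerical Examples

Consider a minimal SISO plant with eigenvalues $3$, $a$ and $1/2$, where $1<a<3$. Here $n=3$ and $r=2$. Theorem 2 gives the following rates.

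| | $p=4,5$ | $p=6$ | $p\ge7$ |
|---|---|---|---|
| $a=2$ | $9$ | $3\sqrt2\approx4.24$ | $3$ |
| $a=2.5$ | $9$ | $6.25$ | $3$ |

Both terms of the maximum occur. Seven samples restore the model-based rate, although a single window involves nine unknowns: six transfer function coefficients and three initial conditions.

The sampled batch reactor of [3] has $n=4$, $\eta=2$, $r=2$ and $\rho\approx1.22$. By Theorem 1, its rate is at least $\rho^2\approx1.49$ for the two-sample packets used there. The rate equals $\rho^2$ for four-sample packets, and equals $\rho$ for packets of seven or more samples.

## VI. Conclusions

For the plants considered here, data-driven and model-based control do not have the same noise gain under DoS. Packets just long enough to reconstruct the state of a known plant at least square the growth rate of the gain when the plant is slightly uncertain. A packet length independent of the outage length removes this loss. For SISO plants we found the critical length and the exact rate for every $p\ge2r$.

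The exact rate remains open for $p<2r$, and for multivariable plants with $n<p<n+2\eta-1$. The controllers were built to establish the rates, and their constants and computational cost were not optimized.
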